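\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Log}{Log}

\title[Single-Term Formulae for Scan Statistics]{Single-Term Asymptotic Formulae with Uniform Relative Error for Linear and Circular Continuous Scan Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62E20, 62G30, 60D05, 60F10, 05A16}
\keywords{Scan statistics, Multiple coverage, Sharp large deviations, Nonintersecting paths, Saddle point method}

\begin{document}

\begin{abstract}
Let $P(k;N,w)$ and $P_c(k;N,w)$ be the probabilities that some window of length $w$ contains at least $k$ of $N$ uniform points on the unit interval and on the unit circle. Yuan expressed $P(3;N,w)$, $P_c(3;N,w)$ and $P_c(N-1;N,w)$ as signed binomial sums. We give asymptotic formulae that consist of one term and allow $k$ to vary with $N$. Let $2\le k<N$, $d=k-1-Nw>0$, $\kappa=\min(k,N-k)$ and $\varepsilon=(d+\kappa/d)^2/N$. If $\varepsilon$ is below an absolute constant, then $1-P_c(k;N,w)=Be^{-N\mathcal I}(1+O(\varepsilon))$, with an absolute implied constant. Here $B$ and $\mathcal I$ are explicit in finitely many roots of an equation $\xi^\kappa e^\xi=\text{const}$. On the interval the same holds with an explicit boundary factor, with $\kappa=k$, and with $\varepsilon$ multiplied by $(1+Nw/(d+1)^2)^2$ in both hypothesis and conclusion. In particular, we obtain the large deviation rate and its prefactor for every fixed cluster size, and for covering the circle any fixed number $m\ge2$ of times.
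\end{abstract}

\maketitle

\section{Introduction}

Drop $N$ independent uniform points on the unit interval or on a circle of unit circumference. As in \cite{GNW}, write $P(k;N,w)$ and $P_c(k;N,w)$ for the respective probabilities that some window of length $w$ holds at least $k$ points. As functions of $w$, these are the distribution functions of the smallest sum of $k-1$ consecutive gaps.

On the circle, passing from a window to its complement turns the question into one about covering. The quantity $1-P_c(k;N,w)$ is the chance that $N$ random arcs of length $1-w$ cover the circle $N-k+1$ times. Stevens \cite{Stevens} solved the case of single coverage.

Exact expressions are long, because overlapping windows are strongly dependent. Naus \cite{Naus65} treated the line for $k>(N+1)/2$. Huntington and Naus \cite{HN} gave a general sum of determinants, based on \cite{KM}, and Huffer and Lin \cite{HL} gave a recursive algorithm. The closest predecessor of this paper is Yuan \cite{Yuan}, who reduced $P(3;N,w)$, $P_c(3;N,w)$ and $P_c(N-1;N,w)$ to single binomial sums. These sums can have order $N$ terms of both signs, so they do not display the size of the probability.

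A second line of work is approximate. Limit laws are due to Cressie \cite{Cr77,Cr80} for scans, and to Flatto \cite{Flatto} and Holst \cite{Holst} for multiple coverage. There are product approximations and bounds \cite{Naus82,Janson}, Poisson approximations with error bounds \cite{DK,FS}, and approximations to small values of $P$ \cite{Loader}. We know of no earlier result that identifies $1-P$ or $1-P_c$ up to a factor $1+o(1)$, for general $k$, when that probability is exponentially small.

Put $d=k-1-Nw>0$, and let $\kappa\ge1$ be either $k$ or $N-k$. We prove that
\[
1-P_c(k;N,w)=Be^{-N\mathcal I}\bigl(1+O(\varepsilon)\bigr),\qquad \varepsilon=\frac{(d+\kappa/d)^2}{N},
\]
whenever $\varepsilon$ is below an absolute constant. For either choice, $B$ and $\mathcal I$ are explicit functions of $\kappa$ and $d$, and the implied constant depends on nothing. Thus the formula is asymptotically exact throughout $\kappa/\sqrt N\ll d\ll\sqrt N$. The line has a companion formula with $\kappa=k$, in which $(1+Nw/(d+1)^2)^2\varepsilon$ replaces $\varepsilon$. Both apply in every regime with $N\to\infty$ and $w\to0$ in which the probability stays away from $0$ and $1$, and they remain valid far into the large deviation range.

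There are three limitations. The hypothesis forces $\kappa/N$ to be small. It excludes the range $d=O(\kappa/\sqrt N)$ next to the threshold $d=0$. The error is relative to $1-P$ or $1-P_c$, and not to $P$ or $P_c$.

The exact identities from which we start use standard lattice path arguments, and we claim no novelty for them. See \cite{GV,GK} for paths in the plane and on a cylinder, and \cite{Johnston} for a related continuum model on a torus. Sums over subsets of roots with one dominant subset are familiar from the exclusion process on a ring \cite{DL,BL}. The contribution here is the control of all the other subsets, with constants independent of $k$, $N$ and $w$.

Section 2 derives the exact identities, and Section 3 rewrites them in terms of roots. Section 4 separates the dominant roots from the rest. Section 5 treats the boundary factor of the line. Section 6 extracts the required coefficient, and Section 7 states the resulting formulae.

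\section{Geometric Modeling and Lattice Paths}

Assume $2\le k\le N$, $0<w<1$ and $d=k-1-Nw>0$. (If $d\le0$ then $P_c=1$.) The letters $c,C$ denote positive absolute constants, which may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also absolute. We treat a packing and a covering set of parameters together:
\begin{equation}\label{params}
(\chi,\kappa,m,a)=
\begin{cases}
(-1,\ k,\ k-1,\ w)&\text{in case (P)},\\
(+1,\ N-k,\ N-k+1,\ 1-w)&\text{in case (C), where }k<N.
\end{cases}
\end{equation}
In both cases $m=\kappa+\chi$ and $Na=m+\chi d$. Set
\[
L=1/a,\qquad T=\chi(N-\kappa L)=(d+1)/a>1,\qquad \tau=T/\kappa.
\]
Let $h(t,n)=t^n/n!$ if $t>0$ and $n\ge0$, and let $h(t,n)=0$ otherwise. For $\ell\ge1$ define the Laurent polynomial
\[
S_\ell(u)=\sum_{p\in\mathbb Z}\bigl(h(t,n-1)+\kappa h(t,n)\bigr)u^{-\chi p},
\qquad (t,n)=\chi\,(p-\ell L,\ \ell N-\kappa p).
\]
Here $n+\kappa t=\ell T$. We shall show that
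\begin{equation}\label{exactcircle}
1-P_c=(-1)^{m+(m-1)N}\frac{N!\,a^N}{d+1}\,[u^{-\chi N}y^m]\exp\Bigl(-\sum_{\ell\ge1}S_\ell(u)\frac{y^\ell}{\ell}\Bigr)
\end{equation}
and, in case (P),
\begin{equation}\label{exactline}
1-P=(-1)^{(m-1)N}N!\,w^N\,[u^N]\det_{1\le i,j\le m}\Bigl[\sum_p h(L+1-p,\ kp-N+i-j)\,u^p\Bigr].
\end{equation}
The three probabilities of \cite{Yuan} are those with $m=2$. The function $h$ is never evaluated at $(0,0)$, so all sides are continuous in $w$. We may therefore take $w$ rational, and let $q\to\infty$ through integers with $qw\in\mathbb Z$.

\emph{The circle.} Direct the edges of $\mathbb Z^2$ to the right and upward, with weights $y_1$ and $y_2$. Divide by the lattice $\Gamma$ generated by $g_1=(qw,-k)$ and $g_2=(q,-N)$. The resulting graph on the torus has $q(d+1)$ vertices. Let $\mathbf A$ be its weighted adjacency matrix. Expanding both sides of $\det(1-\mathbf A)=\exp(-\sum_j\operatorname{tr}\mathbf A^j/j)$ gives
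\begin{equation}\label{cycles}
\sum_{\mathcal F}(-1)^{|\mathcal F|}\operatorname{wt}(\mathcal F)
=\exp\Bigl(-\sum_{\substack{(i,n)\in\Gamma\setminus\{0\}\\ i,n\ge0}}\frac{q(d+1)}{i+n}\binom{i+n}{n}y_1^iy_2^n\Bigr),
\end{equation}
where $\mathcal F$ runs over families of vertex-disjoint directed cycles. We compare coefficients at the displacement $\gamma_0=(qd,N)=(k-1)g_2-Ng_1$.

Disjoint noncontractible simple curves on a torus have the same primitive class up to sign. All our displacements are nonnegative, so a family of total displacement $\gamma_0$ has $\gcd(k-1,N)=\gcd(m,N)$ cycles. Its sign is $(-1)^{m+(m-1)N}$.

Lift the family to the plane and number its paths by $j\in\mathbb Z$ from left to right. Translation by $g_1$ or $g_2$ raises the number by $k-1$ or $N$ respectively, these being the intersection numbers with $\gamma_0$. Let $x_{j,r}$ be the abscissa at which path $j$ steps up from level $r-j$. Invariance under $g_1$ says that
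\begin{equation}\label{dictionary}
X_{j+(k-1)r}=x_{j,r}/q+rw
\end{equation}
is well defined. Invariance under $g_2$, disjointness and monotonicity say, in turn, that
\[
X_{i+N}=X_i+1,\qquad X_i<X_{i+1},\qquad X_{i+k-1}-X_i\ge w.
\]
Conversely, every such sequence in $q^{-1}\mathbb Z$ gives a numbered family of displacement $\gamma_0$.

Raising all path numbers by one replaces $X_i$ with $X_{i-k}+w$. This lowers the mean of $X_1,\dots,X_N$ by $(d+1)/N$, so each family has exactly one numbering with mean in $[0,(d+1)/N)$. Take the mean and $N-1$ gaps as coordinates; the Jacobian is $1$. The number of families, divided by $q^N$, then tends to
\[
\frac{d+1}{N}\cdot\frac{1-P_c}{(N-1)!}.
\]

In both cases $(qa,-\kappa)$ and $(q,-N)$ form a basis of $\Gamma$. The points on the right of \eqref{cycles} are therefore $(qat,n)$, with $(t,n)$ as in $S_\ell$ and $\ell\ge1$, and $\gamma_0$ corresponds to $(\ell,p)=(m,N)$. If $t>0$, the coefficient of such a point divided by $q^n$ tends to
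\[
a^nT\,t^{n-1}/n!=a^n\bigl(h(t,n-1)+\kappa h(t,n)\bigr)/\ell .
\]
If $t=0$, then $n=\ell T>1$ and the limit is $0$. Only finitely many points matter, and \eqref{exactcircle} follows.

\emph{The line.} Work on the acyclic graph $\mathbb Z^2/\mathbb Zg_1$, with sources $Y_i=(0,-i)$ and sinks $Z_j=(q+qw,-N-j)$ for $1\le i,j\le m$. Index their lifts by $Y_{i+m}=Y_i+g_1$ and $Z_{j+m}=Z_j+g_1$. Give weight $u^p$ to a path that lifts to one from $Y_i$ to $Z_{j-mp}$. Exchanging tails preserves the total weight. By the Lindstr\"om--Gessel--Viennot lemma \cite{GV}, the determinant of the path generating functions is the signed sum over disjoint families.

As the index grows, both $Y_i$ and $Z_j$ move weakly to the right and strictly downward. Disjoint lifted paths must therefore preserve the order, so they join $Y_i$ to $Z_{i-n}$ for a single integer $n$. Such a family has weight $u^n$ and sign $(-1)^{(m-1)n}$. For $n=N$, the upward steps are the $x_{j,r}$ with $1\le j+mr\le N$. Thus \eqref{dictionary} identifies the families with the sequences $0\le X_1<\dots<X_N\le1$ in $q^{-1}\mathbb Z$ satisfying $X_{i+m}-X_i\ge w$. Finally, $q^{-n}\binom{qwt+n}{n}\to w^nh(t,n)$ for nonnegative $(t,n)\ne(0,0)$. Dividing by $q^N$ gives \eqref{exactline}.

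\section{Laplace Inversion and the Characteristic Roots}

Let $G(\xi)=\xi^\kappa e^\xi$. For real $t$ and integer $n$ with $n+\kappa t>0$, and for $u\notin\{0,G(-\kappa)\}$, we claim that
\begin{equation}\label{rootsum}
\sum_{G(\xi)=u}\frac{e^{t\xi}\xi^{-n}}{\xi+\kappa}=\sum_{p\in\mathbb Z}h(t-p,\ n+\kappa p)\,u^p.
\end{equation}
At a root, $|e^{t\xi}\xi^{-n}|=|u|^t|\xi|^{-n-\kappa t}$. By Jensen's formula, the number of roots in a disc grows at most linearly with its radius. So the left side converges absolutely and is holomorphic in $u$. Its Laurent coefficient of $u^p$ on a large circle $|u|=r$ is
\[
\frac1{2\pi i}\int_{|G|=r}e^{(t-p)\xi}\xi^{-n-\kappa p-1}\,d\xi,
\]
and the integrand has modulus $|G|^{t-p}|\xi|^{-n-\kappa t-1}$. If $t>p$, close the contour through $\{|G|\le r\}$ and take the residue at $0$. If $t\le p$, close it through $\{|G|\ge r\}$ and obtain $0$. This proves \eqref{rootsum}.

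Put $\lambda(\xi)=(\xi^Ne^{L\xi})^{-\chi}$. Since $\ell T>1$, we may apply \eqref{rootsum} with $t=-\chi\ell L$ and $n\in\{\chi\ell N-1,\chi\ell N\}$. It gives $S_\ell=\sum_\xi\lambda(\xi)^\ell$. The coefficient of $y^m$ in \eqref{exactcircle} is thus $(-1)^m\sum_J\lambda_J$, where $J$ runs over sets of $m$ roots and $\lambda_J=\prod_{j\in J}\lambda(\xi_j)$. By \eqref{rootsum} and the Cauchy--Binet formula, the determinant in \eqref{exactline} is $\sum_JA_J\lambda_J$, where
\begin{equation}\label{amplitude}
A_J=\prod_{i\in J}\frac{e^{\xi_i}}{\xi_i+k}\ \prod_{\substack{i,j\in J\\ i\ne j}}\Bigl(1-\frac{\xi_j}{\xi_i}\Bigr).
\end{equation}

We label the roots by a rescaled Wright $\omega$ function \cite{CJ}. Put $x_c=\kappa\log\kappa-\kappa$. The map $\xi\mapsto\xi+\kappa\Log\xi$ takes $\mathbb C\setminus(-\infty,0]$ conformally onto the plane minus the slits $\{x\pm i\kappa\pi:x\le x_c\}$, and preserves the sign of the imaginary part. Let $\zeta$ be its inverse, so that $\zeta'=\zeta/(\zeta+\kappa)$. On the inner banks of the slits $-\kappa<\zeta<0$, and on the outer banks $\zeta<-\kappa$.

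Write $u=(-1)^{m-1}e^z$ with $z=x+i\theta$. For $0<|\theta|\le\pi$ the roots are
\[
\xi_j=\zeta(x+i\phi_j),\qquad \phi_j=\theta+(2j-m-1)\pi,\qquad j\in\mathbb Z.
\]
Define
\[
J_0=\{1,\dots,m\},\qquad \Phi_J=\sum_{j\in J}\xi_j,\qquad \Phi=\Phi_{J_0},\qquad A=A_{J_0}.
\]
From $\kappa\Log\xi_j=x+i\phi_j-\xi_j$ we obtain
\begin{equation}\label{modulus}
|\lambda(\xi_j)|=e^{\tau\Re\xi_j-\chi Nx/\kappa},\qquad e^{\chi Nz}\lambda_{J_0}=e^{\tau\Phi(z)-Nz/\kappa}.
\end{equation}
Cauchy's formula now gives, for every real $x$,
\begin{align}
1-P_c&=\frac{N!\,a^N}{2\pi(d+1)}\int_{-\pi}^{\pi}e^{\tau\Phi(z)-Nz/\kappa}(1+E)\,d\theta,
&E&=\sum_{J\ne J_0}\frac{\lambda_J}{\lambda_{J_0}},\label{intcircle}\\
1-P&=\frac{N!\,w^N}{2\pi}\int_{-\pi}^{\pi}A(z)e^{\tau\Phi(z)-Nz/k}(1+\widetilde E)\,d\theta,
&\widetilde E&=\sum_{J\ne J_0}\frac{A_J\lambda_J}{A\lambda_{J_0}}.\label{intline}
\end{align}

\section{Dominant Roots and Harnack's Inequality}

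Let $\Delta$ be the distance from the argument of $\zeta$ to the nearer tip $x_c\pm i\kappa\pi$. If $\omega=\zeta/\kappa$ lies in the closed upper half-plane, then $\Delta/\kappa=|1+\omega+\Log\omega-i\pi|$. The function inside the bars vanishes only at $-1$, where it has a double zero. It is asymptotic to $\omega$ at infinity and tends to infinity at $0$. Hence
\begin{equation}\label{size}
|\zeta+\kappa|\asymp
\begin{cases}
\sqrt{\kappa\Delta}+\Delta&\text{if }|\zeta|\ge\kappa/10,\\
\min(\kappa,\sqrt{\kappa\Delta})&\text{if }|\zeta|\le\kappa.
\end{cases}
\end{equation}
The first case applies whenever $x\ge x_c-\kappa$, since then $|\omega|e^{|\omega|}\ge e^{-2}$. In both cases $|\zeta'|\le C(1+\sqrt{\kappa/\Delta})$.

\emph{The function $\Phi$.} It is holomorphic near the strip $|\theta|\le\pi$. In case (P) no $\phi_j$ with $j\in J_0$ reaches a slit. In case (C) the roots $\xi_1$ and $\xi_m$ are merely exchanged across the ray $z\le x_c$, so Morera's theorem applies. By \eqref{size}, $\Phi'$ is bounded on the strip.

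Above the real axis, $U=\Im\zeta'=\kappa\Im\zeta/|\zeta+\kappa|^2$ is positive and harmonic, and it vanishes on the banks of the slit. Put $\xi_*=\zeta(x+im\pi)$ and $b(x)=\pi^{-1}\Im\xi_*$. Then
\begin{equation}\label{bprime}
b'(x)=\frac{U(x+im\pi)}{\pi}=\frac{\kappa b(x)}{|\xi_*+\kappa|^2}>0.
\end{equation}
The curve traced by $\xi_*$ is $\Im\xi+\kappa\arg\xi=m\pi$ with $0<\arg\xi<\pi$. So $b$ increases from $\max(0,\chi)$ to $m$.

The bounded harmonic function $\Im\Phi$ vanishes on $\theta=0$. It equals $\pi b$ on $\theta=\pi$, where the roots $\xi_1,\dots,\xi_{m-1}$ form a set closed under conjugation. Poisson's formula for a strip gives
\begin{equation}\label{poisson}
\Im\Phi(x+i\theta)=\int_{\mathbb R}\frac{b(v)\sin\theta\,dv}{2(\cosh(x-v)+\cos\theta)}.
\end{equation}
Differentiate at $\theta=0$ and continue analytically. For $|\theta|<\pi$ this yields
\begin{equation}\label{convolution}
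\Phi'(z)=\int_{\mathbb R}\frac{b(v)\,dv}{4\cosh^2\frac{z-v}2}=b(-\infty)+\int_{\mathbb R}\frac{b'(v)\,dv}{1+e^{v-z}},
\qquad
\Phi''(z)=\int_{\mathbb R}\frac{b'(v)\,dv}{4\cosh^2\frac{z-v}2}.
\end{equation}
In particular, $\Phi'$ increases strictly from $\max(0,\chi)$ to $m$ on the real line.

For a positive harmonic function $H$ of $x+i\phi$, Harnack's inequality states that
\begin{equation}\label{harnack}
|\nabla\log H|\le\frac1{\kappa\sin(\phi/\kappa)}\ \text{ on }0<\phi<\kappa\pi,
\qquad
|\nabla\log H|\le\frac1{\phi-\kappa\pi}\ \text{ on }\phi>\kappa\pi.
\end{equation}
On the line $\phi=m\pi$ the bound is at most $1/2$. Apply it to $U$, $\Im\zeta$, $\arg\zeta$ and $\pi-\arg\zeta$. Each of $b'$, $b$, $m-b$ and $b-\chi$ then changes by a factor at most $e^{|x-v|/2}$ between $x$ and $v$. The kernel $(4\cosh^2\frac{x-v}2)^{-1}$ has mass one and is at most $e^{-|x-v|}$. So on the real line
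\begin{equation}\label{compare}
\Phi''\asymp b',\qquad \Phi'\asymp b,\qquad m-\Phi'\asymp m-b,\qquad \Phi'-\chi\asymp b-\chi.
\end{equation}
We also have the following three bounds:
\begin{align}
|\Phi^{(j)}(z)|&\le C\Phi''(x)&&(j=2,3,4,\ |\theta|\le\pi/2),\label{derivs}\\
\Re\Phi(z)&\le\Phi(x)-(1-\cos\theta)\Phi''(x)&&(|\theta|\le\pi),\label{descent}\\
|\Phi'(z)|&\le C\Phi'(x)\log\frac{2\pi}{\pi-|\theta|}&&(|\theta|<\pi).\label{logbound}
\end{align}
The first is immediate from \eqref{convolution}. For the second, differentiating \eqref{poisson} in $x$ gives $\Im\Phi'(z)\ge\Phi''(x)\sin\theta$ for $\theta\ge0$, and we integrate in $\theta$. For the third, split the second integral in \eqref{convolution} at $|v-x|=1$ and use $b'\le b/2$ on the inner part.

Finally, put $\psi=\pi-\arg\xi_*=\pi(b-\chi)/\kappa\in(0,\pi)$. Since $\xi_*=\pi b(i-\cot\psi)$, we have
\begin{equation}\label{star}
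\xi_*+\kappa=\kappa(1-\psi\cot\psi+i\psi)+\chi\pi(i-\cot\psi),
\qquad
|\xi_*+\kappa|\le C\Bigl(\frac1\psi+\frac{\kappa\psi}{\pi-\psi}\Bigr).
\end{equation}

\emph{Separation of the roots.} Fix $x$ and let $R(\phi)=\Re\zeta(x+i\phi)$. This function is even. For $\phi>0$ it decreases, because $R'=-U$ and any jump at $\kappa\pi$ is downward. As $\kappa\log|\zeta|=x-R$, the set $J_0$ labels the $m$ roots of smallest modulus. With $s(\phi)=\max(1,|\phi/\pi-\kappa|)$, we now prove that
\begin{equation}\label{gap}
|R(\phi)-R(m\pi)|\ge c_1\Phi''(x)\log s(\phi)\qquad(\phi\ge0,\ \phi\ne\kappa\pi)
\end{equation}
for an absolute constant $c_1>0$.

Let $U_\pm=U(x+i(\kappa\pm1)\pi)$. By \eqref{harnack}, $U(x+i(\kappa+s)\pi)\ge U_+/s$ for $s\ge1$, and $U(x+i(\kappa-s)\pi)\ge U_-\frac{\pi}{2\kappa}\cot\frac{\pi s}{2\kappa}$ for $1\le s\le\kappa$. Integration gives
\begin{align}
R((\kappa+1)\pi)-R((\kappa+s)\pi)&\ge\pi U_+\log s,\label{above}\\
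R((\kappa-s)\pi)-R((\kappa-1)\pi)&\ge\pi U_-\log\frac{\sin(\pi s/2\kappa)}{\sin(\pi/2\kappa)}\ge\frac\pi2U_-\log s.\label{below}
\end{align}
The last step uses concavity in $\log s$ and the inequality $\sin(\pi/2\kappa)\le\kappa^{-1/2}$ for integers $\kappa\ge1$. By \eqref{compare}, $\Phi''\asymp U_-$ in case (P) and $\Phi''\asymp U_+$ in case (C). It remains to compare the two sides of the slit.

Consider the harmonic function
\[
Q(x,v)=U(x+i(\kappa\pi+v))-U(x+i(\kappa\pi-v)),\qquad 0<v<\kappa\pi.
\]
It is positive on $v=\kappa\pi$ and vanishes on $v=0$ for $x\ne x_c$. Its odd reflection grows at most like $\Delta^{-1/2}$ at $(x_c,0)$, so that singularity is removable. Hence $Q$ is bounded, and the maximum principle gives $Q\ge0$. Thus $U_+\ge U_-$, which proves \eqref{gap} in case (P).

In case (C) only $\phi<(\kappa-1)\pi$ is left, so assume $\kappa\ge2$. If $x\ge x_c-\kappa$, then
\[
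U_+-U_-=Q(x,\pi)\le\frac\pi\kappa\,Q\Bigl(x,\frac{\kappa\pi}2\Bigr)
\le\frac\pi\kappa\,U\Bigl(x+\frac{3i\kappa\pi}2\Bigr)
\le\frac C\kappa\,U\Bigl(x+\frac{i\kappa\pi}2\Bigr)\le CU_-.
\]
The first inequality follows from the kernel in \eqref{poisson}, rescaled by $\kappa$. The third is Harnack's inequality along a path of length $O(\kappa)$ that passes around the tip and stays at distance at least $\kappa$ from the boundary. The fourth follows from \eqref{harnack}. So \eqref{below} gives \eqref{gap}. If $x<x_c-\kappa$, then \eqref{size} shows that $U_+\le C$ and that $R$ jumps by at least $c\kappa$ at $\kappa\pi$. Since $\log s\le\kappa$, the jump alone gives \eqref{gap}.

\emph{The remainder on the circle.} Put
\[
\sigma^2=\tau\Phi''(x),\qquad \beta=c_1\sigma^2,\qquad s_j=s(|\phi_j|).
\]
The phases are $2\pi$ apart, so $\sum_js_j^{-2}\le C$. By \eqref{modulus} and \eqref{gap},
\begin{equation}\label{exchange}
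|\lambda(\xi_j)/\lambda(\xi_i)|\le(s_is_j)^{-\beta}\qquad(i\in J_0,\ j\notin J_0).
\end{equation}
Every $|\phi_j|$ is at least $\pi-|\theta|$ away from $m\pi$. Therefore $s_j\ge2-|\theta|/\pi$ for all $j\in J_0$ in case (P), and for all $j\notin J_0$ in case (C). Grouping the sets $J$ by $|J\setminus J_0|$, we find for $\beta\ge2$ that
\begin{equation}\label{Ecircle}
|E|\le\exp\Bigl(\sum_{i\in J_0}s_i^{-\beta}\sum_{j\notin J_0}s_j^{-\beta}\Bigr)-1\le C\bigl(2-|\theta|/\pi\bigr)^{-\beta}.
\end{equation}

\section{Linear Chains and the Boundary Factor}

This section concerns case (P). For a finite set $J$ and any index $i$, put
\[
\Pi_J(\xi_i)=(\xi_i+k)^{-\mathbf 1\{i\in J\}}\prod_{j\in J\setminus\{i\}}\Bigl(1-\frac{\xi_j}{\xi_i}\Bigr).
\]
Differentiating in $z$ with $\xi'=\xi/(\xi+k)$ gives $(\log(1-\xi_j/\xi_i))'=-\xi_j'/(\xi_i+k)$. For $|J|=m$ we have $A_J=\prod_{i\in J}e^{\xi_i}\Pi_J(\xi_i)$. Hence
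\begin{equation}\label{ode}
(\log\Pi_J(\xi_i))'=-\frac{\Phi_J'}{\xi_i+k},\qquad (\log A_J)'=\frac{\Phi_J'(1+\Phi_J')}{k}.
\end{equation}
Let $K=1+\Phi'(x)(1+\Phi'(x))/k$ and $\nu=x-x_c$. For $i\in J_0$, let $\Lambda_i$ be the Lagrange polynomial with nodes $\xi_1,\dots,\xi_m$ that equals $1$ at $\xi_i$. For $j\notin J_0$, exchanging $i$ for $j$ multiplies $|A|$ by
\[
\rho_{ij}=\frac{|\xi_i+k|}{|\xi_j+k|}\,\Bigl|\frac{\xi_i}{\xi_j}\Bigr|^{2m}\,|\Lambda_i(\xi_j)|^2 .
\]
We claim that
\begin{equation}\label{rho}
\rho_{ij}\le s_i(2s_j)^{CK}\qquad\text{if }0<|\theta|<\pi\text{ and }|z-x_c|\ge1.
\end{equation}

\emph{The range $\nu\le-1$.} Every root satisfies $|\xi|^ke^{-|\xi|}\le k^ke^{-k-1}$, so $\bigl||\xi|-k\bigr|\ge c\sqrt k$. The roots with $|\xi|<k$ are the $k$ roots with $|\phi_j|<k\pi$. Call their index set $J_1=J_0\cup\{j_0\}$, and put $\eta=\xi_{j_0}$. Lagrange inversion applied to $\xi e^{\xi/k}=u^{1/k}$, summed over the $k$ values of $u^{1/k}$, gives
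\[
\Phi_{J_1}=-k\sum_{p\ge1}\frac{p^{kp-1}}{(kp)!}e^{pz}.
\]
By Stirling's formula, $|\Phi_{J_1}'|\le C\sqrt k\,e^{\nu}$. As $x\to-\infty$, the roots in $J_1$ tend to $0$ and their ratios tend to the $k$th roots of unity. So $\Pi_{J_1}(\xi_l)\to1$ for every $l\in\mathbb Z$. Integrating \eqref{ode} from $-\infty$, with $|\xi_l+k|\ge c\sqrt k$, gives $|\Pi_{J_1}(\xi_l)|\asymp1$. Writing $\Lambda_i$ in terms of $\Pi_{J_1}$, we obtain
\[
\rho_{ij_0}\asymp\frac{|\eta+k|}{|\xi_i+k|},\qquad
\rho_{ij}\asymp\frac{|\xi_j|^2\,|\xi_i-\eta|^2}{|\xi_i+k|\,|\xi_j+k|\,|\xi_j-\xi_i|^2\,|\xi_j-\eta|^2}\quad(j\notin J_1).
\]
Let $\Delta_l$ be the value of $\Delta$ at $x+i\phi_l$. Since $\Delta_{j_0}\le\Delta_i$, \eqref{size} gives $|\eta+k|\le C|\xi_i+k|$. Thus $\rho_{ij_0}\le C$ and $|\xi_i-\eta|\le C|\xi_i+k|$. For $j\notin J_1$ we have $|\xi_j-\xi_i|\ge c|\xi_j|/\sqrt k$ and $|\xi_j-\eta|\ge c\sqrt k$. Also $\Delta_i\le|\nu|+\pi s_i\le Cs_i\Delta_j$. Therefore
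\[
\rho_{ij}\le C\,|\xi_i+k|/|\xi_j+k|\le Cs_i.
\]

\emph{The range $\nu>-1$.} Start at $x_c-1\pm i\pi/2$, with the sign of $\theta$. Move horizontally to $x\pm i\pi/2$, and then vertically to $z$. With $J=J_0\cup\{j\}\setminus\{i\}$, \eqref{ode} gives
\begin{equation}\label{ratioode}
\Bigl(\log\frac{A_J}{A}\Bigr)'=\Bigl(\frac1{\xi_i+k}-\frac1{\xi_j+k}\Bigr)\bigl(1+2\Phi'+\xi_j'-\xi_i'\bigr).
\end{equation}
At a point $x_c+v+i\vartheta$ of the path, every root has $\Delta\ge\max(1,v)$. By \eqref{size}, every root then satisfies $|\xi+k|\ge c\sqrt{k(2+v)}$ and $|\xi'|\le C\sqrt k$. Moreover
\[
b(x_c+v)\le\min(k,|\xi_*+k|)\le C\min\bigl(k,\sqrt{k(2+v)}\bigr).
\]
By \eqref{compare} and \eqref{logbound}, the derivative \eqref{ratioode} is $O\bigl(\log\frac{2\pi}{\pi-|\vartheta|}\bigr)$. The vertical segment thus contributes $O(1)$. The horizontal part with $v\le k$ contributes $O(2+\min(\nu,k))$.

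For $v\ge k$, we have $|\zeta+k|\ge cv$ and $|\zeta'|\le C$ on the whole vertical line with real part $x_c+v$. So $|\xi_i-\xi_j|\le Cks_j$, and on the horizontal segment \eqref{ratioode} is $O(k\min(1/v,\,ks_j/v^2))$. Its integral over $v\ge k$ is $O(k\log(2s_j))$.

To finish the proof of \eqref{rho}, we check that $\min(\nu,k)\le CK$ for $\nu\ge0$. At $x=x_c$, \eqref{star} and \eqref{size} give $\pi\cot\psi\le\Re(\xi_*+k)\le C\sqrt k$. Since $\psi$ increases, $\psi\ge c/\sqrt k$ for all $\nu\ge0$. If $\psi\le\pi/2$, the same two estimates give $c\sqrt{k\nu}\le|\xi_*+k|\le Ck\psi$. If $\psi>\pi/2$, then $k\le k\psi^2$. In both cases, by \eqref{compare},
\[
\min(\nu,k)\le Ck\psi^2\le C(1+\Phi'(x))^2/k\le CK.
\]

\emph{The remainder on the line.} Give each root the mass $\mu(\xi)=e^x|\lambda(\xi)||\xi|^{-2m}/|\xi+k|$. By Cauchy--Binet, $\sum_J|A_J\lambda_J|$ is the Gram determinant of $1,\xi,\dots,\xi^{m-1}$ in $L^2(\mu)$. Change to the basis $\Lambda_1,\dots,\Lambda_m$ and apply Hadamard's inequality:
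\[
1+|\widetilde E|\le\prod_{i\in J_0}\Bigl(1+\sum_{j\notin J_0}\rho_{ij}\Bigl|\frac{\lambda(\xi_j)}{\lambda(\xi_i)}\Bigr|\Bigr).
\]
Suppose that $\sigma^2/K$ exceeds a large absolute constant. By \eqref{exchange} and \eqref{rho}, the inner sum is at most $e^{CK}s_i^{1-\beta}$. At most two $s_i$ with $i\in J_0$ are below $3/2$, and none is when $|\theta|\le\pi/2$. Therefore
\begin{equation}\label{Eline}
|\widetilde E|\le Ce^{-c\sigma^2}\quad(|\theta|\le\pi/2),\qquad |\widetilde E|\le e^{CK}\quad(|\theta|<\pi).
\end{equation}
We have so far assumed $\theta\ne0$ and $|z-x_c|\ge1$. However, $\widetilde E$ is holomorphic in $|\theta|<\pi$, because $\sum_JA_J\lambda_J$ is a Laurent polynomial in $u$ and $A\lambda_{J_0}$ is holomorphic and nonzero. Also, $\sigma^2$ and $K$ vary by bounded factors on $|x-x_c|\le1$. Continuity and the maximum principle on the disc $|z-x_c|\le1$ remove both restrictions.

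\section{Saddle Point and Coefficient Extraction}

Let $\delta=N/T=Na/(d+1)>0$. Then $\delta-\chi=\kappa/(d+1)$ and $m-\delta=\kappa d/(d+1)$. So there is exactly one real $x$ with
\begin{equation}\label{saddle}
\Phi'(x)=\frac{Na}{d+1},
\end{equation}
and we fix it from now on. In case (P) this gives $K=1+Nw/(d+1)^2$. By \eqref{compare}, $\psi\asymp1/(d+1)$ and $\pi-\psi\asymp d/(d+1)$. Hence \eqref{bprime}, \eqref{compare} and \eqref{star} give
\begin{equation}\label{variance}
\frac1{\sigma^2}=\frac{\kappa\Phi'(x)}{N\Phi''(x)}\asymp\frac{|\xi_*+\kappa|^2}{N}\le C\varepsilon,
\qquad \varepsilon=\frac{(d+\kappa/d)^2}{N}.
\end{equation}

For the line, put $F(\theta)=A(x+i\theta)/A(x)$. For the circle, put $F=1$ and read $K=1$. Assume that $K^2\varepsilon$ is below a small absolute constant. Then $K\le\sigma$, and the hypothesis of \eqref{Ecircle} or \eqref{Eline} holds. From \eqref{ode}, \eqref{derivs}, \eqref{logbound} and $\Phi''(x)\le C\Phi'(x)$ we get $|F(\theta)|\le e^{CK|\theta|}$ for $|\theta|\le\pi$, and
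\[
F(\theta)=1+F'(0)\theta+O(K^2\theta^2e^{CK|\theta|})\quad(|\theta|\le\pi/2),\qquad |F'(0)|\le K.
\]

Let $g(\theta)=\tau\Phi(x+i\theta)-\tau\Phi(x)-iN\theta/\kappa$. By \eqref{descent}, $\Re g\le-2\sigma^2\theta^2/\pi^2$. Since $K\le\sigma$, it follows that $|Fe^g|\le Ce^{-\sigma^2\theta^2/\pi^2}$. Together with \eqref{Ecircle} and \eqref{Eline}, this gives
\begin{equation}\label{negligible}
\int_{-\pi}^\pi|e^gE|\,d\theta\le Ce^{-c\sigma^2},\qquad \int_{-\pi}^\pi|Fe^g\widetilde E|\,d\theta\le Ce^{-c\sigma^2}
\end{equation}
for the circle and the line respectively.

In the main integral, the range $|\theta|>\sigma^{-2/3}$ contributes $O(e^{-c\sigma^{2/3}})$. On the remaining range, \eqref{saddle} and \eqref{derivs} give
\[
e^{g}=e^{-\sigma^2\theta^2/2}\Bigl(1-\tfrac i6\tau\Phi'''(x)\theta^3+O(\sigma^2\theta^4+\sigma^4\theta^6)\Bigr),\qquad |\tau\Phi'''(x)|\le C\sigma^2.
\]
Multiply this by the expansion of $F$. The terms in $\theta$ and $\theta^3$ integrate to zero, and we are left with
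\begin{equation}\label{laplace}
\frac1{2\pi}\int_{-\pi}^\pi Fe^g\,d\theta=\frac{1+O(K^2/\sigma^2)}{\sqrt{2\pi}\,\sigma}.
\end{equation}

\section{Single-Term Probability Formulae}

We collect the ingredients. Choose the parameters as in \eqref{params}, and put $\alpha=Na=m+\chi d$. For real $x$, let $\xi_1,\dots,\xi_m$ be the $m$ roots of smallest modulus, with multiplicity, of
\[
\xi^\kappa e^\xi=(-1)^{m-1}e^x.
\]
Then, with limits taken at a double root,
\[
\Phi(x)=\sum_{j=1}^m\xi_j,\qquad
\Phi'(x)=\sum_{j=1}^m\frac{\xi_j}{\xi_j+\kappa},\qquad
\Phi''(x)=\sum_{j=1}^m\frac{\kappa\xi_j}{(\xi_j+\kappa)^3}.
\]
Let $x$ be the unique solution of $\Phi'(x)=\alpha/(d+1)$, and set
\begin{equation}
\mathcal I=1-\log\alpha+\frac x\kappa-\frac{(d+1)\Phi(x)}{\kappa\alpha},
\qquad
B=\sqrt{\frac{\kappa\alpha}{(d+1)^3\,\Phi''(x)}}.
\end{equation}
These quantities depend only on $\chi$, $\kappa$ and $d$.

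\begin{theorem}
There are absolute constants $c_0,C_0>0$ with the following property. Let $2\le k\le N$, $0<w<1$ and $d=k-1-Nw>0$. Use case \textup{(P)}, or case \textup{(C)} if $k<N$. If $\varepsilon=(d+\kappa/d)^2/N\le c_0$, then
\[
\Bigl|\frac{1-P_c(k;N,w)}{Be^{-N\mathcal I}}-1\Bigr|\le C_0\,\varepsilon.
\]
\end{theorem}

\begin{theorem}
There are absolute constants $c_0,C_0>0$ with the following property. Let $2\le k\le N$, $0<w<1$ and $d=k-1-Nw>0$. Use case \textup{(P)}, and put
\[
\varepsilon=\frac{(d+k/d)^2}{N},\qquad K=1+\frac{Nw}{(d+1)^2},\qquad
A=\prod_{i=1}^{k-1}\frac{e^{\xi_i}}{\xi_i+k}\prod_{i\ne j}\Bigl(1-\frac{\xi_j}{\xi_i}\Bigr).
\]
If $K^2\varepsilon\le c_0$, then
\[
\Bigl|\frac{1-P(k;N,w)}{(d+1)ABe^{-N\mathcal I}}-1\Bigr|\le C_0K^2\varepsilon.
\]
\end{theorem}

\begin{proof}[Proof of both theorems]
Insert \eqref{negligible} and \eqref{laplace} into \eqref{intcircle}, and use \eqref{variance}:
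\[
1-P_c=\frac{N!\,a^N}{d+1}\cdot\frac{e^{\tau\Phi(x)-Nx/\kappa}}{\sqrt{2\pi\tau\Phi''(x)}}\,\bigl(1+O(\varepsilon)\bigr).
\]
From \eqref{intline}, $1-P$ has the same main term multiplied by $(d+1)A(x)$, with relative error $O(K^2\varepsilon)$. It remains to substitute $\tau=N(d+1)/(\kappa\alpha)$ and $N!\,a^N=\sqrt{2\pi N}(\alpha/e)^N(1+O(1/N))$, noting that $1/N\le\varepsilon$.
\end{proof}

The proof gives more under the same hypotheses. At the saddle point \eqref{saddle}, deleting $E$ from \eqref{intcircle}, or $\widetilde E$ from \eqref{intline}, leaves a single integral with relative error $O(e^{-c/\varepsilon})$.

\emph{Large deviations.} Fix $k\ge2$ and $0<\alpha<k-1$, and take $w=\alpha/N$. Both theorems apply for large $N$, with relative error $O_{k,\alpha}(1/N)$. Likewise, fix $m\ge2$ and $\alpha>m$. By case (C), $N$ arcs of length $\alpha/N$ cover the circle $m$ times with probability $Be^{-N\mathcal I}(1+O_{m,\alpha}(1/N))$.

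\emph{Nondegenerate limits.} Suppose that $N\to\infty$ and $w\to0$, with $k$ arbitrary, and that $P$ or $P_c$ stays away from $0$ and $1$. Then $K^2\varepsilon\to0$ in case (P). Indeed, asymptotic equicontinuity of the uniform empirical process forces $d=o(\sqrt N)$. If $Nw<1/2$, then $d>1/2$. If $Nw\ge1/2$, then eventually $d\ge\sqrt{Nw}$. Otherwise each of $\lfloor1/w\rfloor$ disjoint windows would hold at least $k$ points with probability at least $c$, and negative association of multinomial counts would give $1-P_c\le1-P\to0$. In both cases $K\le2$ and $k/d=O(1+\sqrt{Nw})=o(\sqrt N)$.

\emph{The case $k=2$.} Here $\xi_1=\alpha/d$ and $d=1-\alpha$. The main term of Theorem 1 is the exact value $(1-\alpha)^{N-1}$. The main term of Theorem 2 is $d^Ne^{\alpha/d}$, while the exact value is $(d+\alpha/N)^N$. As $Nd^2\to\infty$, the relative error is asymptotic to $\alpha^2/(2Nd^2)$. So for $\alpha\ge1/2$ the order of the error in Theorem 2 is attained.

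\emph{The case $k=3$.} The two roots are $(\pi-3\varphi)(\cot\varphi\pm i)$ with $0<\varphi<\pi/3$, so all quantities are elementary functions of $\varphi$. For $w=1/N$ one finds $\mathcal I\approx0.3207$, $B\approx1.807$ and $(d+1)A\approx1.342$. At $N=12$ the main terms are $0.0385$ on the circle and $0.0517$ on the line. The exact sums of \cite{Yuan} give $0.0384$ and $0.0484$.

\emph{The case $k=N-1$.} In case (C) the roots are the Lambert values $W_0(-e^x)$ and $W_{-1}(-e^x)$. Near their branch point, $\Phi(-1+\nu)=-2+\frac43\nu+\frac4{135}\nu^2+O(\nu^3)$. Thus $\alpha=4$ corresponds to $x=-1$, and $N$ arcs of length $4/N$ cover the circle twice with probability
\begin{equation}
1-P_c\Bigl(N-1;N,1-\frac4N\Bigr)=\sqrt{\frac52}\,\Bigl(\frac4{e^{3/2}}\Bigr)^{N}\Bigl(1+O\Bigl(\frac1N\Bigr)\Bigr).
\end{equation}

\end{document}
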